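# The Cost of Few Behavior Policies on a Single Trajectory in Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-trajectory guarantees of Lee, Ryu and Aggarwal for average-reward MDPs fix one behavior policy and pay for its cover time and its smallest stationary probability. Both can be exponentially bad. In this work, we determine how much is gained by changing the behavior policy a limited number of times. For communicating MDPs with $S$ states, $A$ actions and diameter $D\gtrsim\log S$, any learner that uses $k$ stationary behavior policies needs $(AD/\ell)^{\Omega(\ell)}$ samples, where $\ell\asymp\min\{S/k,D\}$. A new exploration method matches this bound for fixed $A$ and $D\ge S^2$, where the minimax sample complexity is $D^{\Theta(S/k)}$. If each behavior policy may vary with time, the answer becomes $A^{\Theta(\ell)}$ up to polynomial factors. In particular, polynomial sample complexity requires nearly $S$ rounds of adaptivity even when the diameter is polylogarithmic.

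## 1 Introduction

Average-reward Markov decision processes (MDPs) model systems that run indefinitely, and the natural data from such a system is one trajectory without resets. Lee, Ryu and Aggarwal [1] analyze learning from a trajectory generated by a fixed behavior policy $\pi_b$. In communicating MDPs, for $\varepsilon\le1\le\|Q^\star\|_{\rm sp}$, their method SAVIC+ finds an $\varepsilon$-optimal policy with high probability from

$$\widetilde O\Big(t_{\rm cov}\|Q^\star\|_{\rm sp}/\varepsilon+\|Q^\star\|_{\rm sp}^2/(d_{\min}\varepsilon^2)\Big)\tag{1}$$

samples [1, Theorem 3.4]. Here $t_{\rm cov}$ and $d_{\min}$ are the cover time and the smallest stationary probability of the state-action chain of $\pi_b$, and $\|Q^\star\|_{\rm sp}$ is the span of the optimal state-action value function.

The bound (1) is polynomial only when $\pi_b$ already explores well. The obvious remedy is to collect data, improve the behavior policy, and repeat a few times. We ask how far this can improve (1).

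**Contribution.** We prove a lower bound for every learner that uses at most $k$ adaptively chosen behavior policies (Theorem 2.1), and we match it from above (Theorems 3.3 and 4.1). See Table 1. Even with two actions, polynomial sample complexity requires $\Omega(S)$ stationary behavior policies. For $k\le S/D$, no learner beats the uniform policy by more than a constant factor in the exponent. The stationary upper bound rests on a determinant inequality that limits how long an outdated policy can stay trapped. We also show that exploration ends with a behavior policy for which $t_{\rm cov}$ and $1/d_{\min}$ are $\widetilde O(SAD)$. Thus the difficulty is in finding a good behavior policy, since one always exists.

| Work | Resets | Behavior policies | Sample complexity |
|---|---|---|---|
| Lee et al. [1] | no | one, stationary | bound (1) |
| Wang [2] | no | unrestricted | polynomial |
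| Zhang et al. [3] | every $H$ steps | $\widetilde O(H)$ batches | polynomial |
| This work | no | $k$, stationary | $D^{\Theta(S/k)}$ for fixed $A$ and $D\ge S^2$ |
| This work | no | $k$, time-varying | $A^{\Theta(\min\{S/k,D\})}$ up to polynomial factors |

*Table 1: Sample complexity at constant accuracy. The last two rows are minimax rates for $k\le S/32$ and $D\ge6\log_2S$.*

### 1.1 Prior works

**Learning from a single trajectory.** Without a limit on adaptivity, polynomial bounds in terms of the diameter were obtained in [4] and sharpened in [2]. UCRL2 [5] uses $O(SA\log N)$ policies in $N$ steps. The $E^3$ algorithm [6] updates its model only when a state becomes known, so it replans $O(S)$ times. We borrow its notion of known states.

**Limited adaptivity.** For $N$ episodes of length $H$, Zhang et al. [3] attain near-optimal regret with $O(H+\log\log N)$ batches and show that $\Omega(H/\log_AN)$ batches are necessary. Related bounds appear in [7, 8]. These are the closest earlier results. Their combination-lock argument, which goes back to [9], gives a number of rounds governed by the horizon. We use many short locks to show that, without resets, it is governed by the number of states.

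**Techniques.** Our analysis adapts the determinant potential of rarely switching bandit algorithms [10], the comparison of a Markov chain with its symmetrization [11], and the halving algorithm [12]. The log-barrier sampling design in Section 3.3 appears in [2], where it controls statistical coverage. We bound its hitting times.

### 1.2 Preliminaries and notations

**Average reward.** An MDP $(\mathcal S,\mathcal A,P,r)$ has $S\ge2$ states, $A\ge2$ actions, unknown transitions and known rewards in $[0,1]$. Write $J^\pi(s)$ for the average reward of a stationary policy $\pi$ from $s$, and $J^\star$ for the optimum. The policy is $\varepsilon$-optimal if $\|J^\star-J^\pi\|_\infty\le\varepsilon$. Let $\tau_y$ be the hitting time of $y$. The diameter is $\max_{s,y}\min_\pi\mathbb E^\pi_s\tau_y$, and $D$ is a known integer upper bound on it.

**Fact 1** ([13, 14]). *If the diameter is at most $D$, then for each state $y$ there is a deterministic policy $\sigma_y$ with $\mathbb E_s^{\sigma_y}\tau_y\le D$ for all $s$. Moreover, $J^\star$ is constant, and the equation $J^\star+h=\max_a(r_a+P_ah)$ has a solution with $\|h\|_{\rm sp}\le D$.*

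**Rounds.** A *$k$-round learner* observes one trajectory. Before each action it may start a new round, with at most $k$ rounds in total. At the start of a round it commits to a behavior, using all past data and its own randomness.

- In a *stationary* round it picks one randomized policy $\pi$, and $a_t\sim\pi(\cdot\,|\,s_t)$.
- In a *scheduled* round it picks a sequence $(\pi_t)$, and $a_t\sim\pi_t(\cdot\,|\,s_t)$.

The setting of [1] is one stationary round. Scheduled rounds correspond to the batches of [3]. Memory and computation are unrestricted.

**Sample complexity.** Let $N_k^{\rm st}$ be the least $N$ such that some learner with $k$ stationary rounds outputs a $\frac18$-optimal policy after $N$ steps with probability at least $\frac34$. This is required from every initial state of every MDP with at most $S$ states, $A$ actions and diameter at most $D$. Define $N_k^{\rm sc}\le N_k^{\rm st}$ likewise for scheduled rounds.

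## 2 A Single Trajectory with $k$ Behavior Policies

In this section, we construct the hard instances and state the lower bound.

### 2.1 Framework overview

Fix a power of two $n$, an integer $\ell\ge1$ and $p\in(0,1]$, and put $T=\log_2n+\ell/p$. The unknowns are an index $j^\star\in[n]$ and codes $c_1,\dots,c_n\in\mathcal A^\ell$. The MDP has $n(\ell+1)$ states.

- **Tree.** A complete binary tree has root $o$ and leaves $(1,1),\dots,(n,1)$. At an internal node, the first action moves to the left child and all others to the right child.
- **Locks.** Lock $j$ consists of $(j,1),\dots,(j,\ell)$. At $(j,i)$, action $c_{j,i}$ advances with probability $p$ and otherwise stays. Every other action moves to $(j,1)$.
- **Goal.** Advancing from $(j,\ell)$ *completes* the lock. It leads to the goal $g$ if $j=j^\star$, and to $o$ otherwise. At $g$, every action moves to $o$ with probability $1/T$ and otherwise stays.

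The reward is $1$ at $g$ and $0$ elsewhere, and the trajectory starts at $o$.

A wrong action returns the learner to the start of the *current* lock. Without resets, it must therefore finish one lock before it sees another, so the locks are learned sequentially although they are arranged in parallel. A small $p$ further penalizes stationary policies, which must draw the correct action about $1/p$ times in a row.

### 2.2 Sample complexity lower bound

**Theorem 2.1.** *Let $D\ge6\log_2S$ and $\ell=\lfloor\min\{S/(32k),\,D/6\}\rfloor\ge1$. Then*

$$N_k^{\rm st}>\frac14\Big(1+\frac{AD}{18\ell}\Big)^{\ell/2},\qquad N_k^{\rm sc}>\frac34A^\ell .$$

The proof, in Appendix A, shows that a constant fraction of the completed locks each consume a round. The theorem also applies to weakly communicating MDPs, which form a larger class.

For example, take $A=2$. If $D=S^2$, polynomial sample complexity requires $\Omega(S)$ stationary rounds. If $D=\lceil\log_2^2S\rceil$, it still requires $\Omega(S/\log S)$ rounds of either kind.

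## 3 Cumulative Flow Exploration

In this section, we match the stationary lower bound. One round per state suffices by the approach of [6]. With $k\ll S$ rounds, a policy must keep exploring long after it has become outdated.

### 3.1 Framework overview

Put
$$W=3S^3AD,\qquad m=\lceil2W^2(S+\ln(20SA))\rceil .$$
A state is *known* once each of its actions has been taken $m$ times, and $K$ denotes the set of known states. For $s\in K$, let $\widehat P(\cdot\,|\,s,a)$ be the empirical law of the first $m$ successors of $(s,a)$. The estimates are *accurate* if each of these rows is within $1/W$ of $P(\cdot\,|\,s,a)$ in $\ell_1$ norm.

For weights $w\ge0$ on $\mathcal S\times\mathcal A$, write $w(s)=\sum_aw(s,a)$ and define the net outflow
$$\operatorname{div}w(s)=w(s)-\sum_{x,a}w(x,a)P(s\,|\,x,a).$$
For weights supported on $K\times\mathcal A$, define $\widehat{\operatorname{div}}$ in the same way with $\widehat P$. Positive weights define the policy $\pi_w(a\,|\,s)=w(s,a)/w(s)$.

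Our method, CFE, maintains a flow $F$ from the known states to the unknown ones. When a state becomes known, the flow that ended there is extended, and nothing is removed.

> **Algorithm 1.** CFE$(k,n_0)$
>
> **Initialize:** $K=\emptyset$ and $F=0$.
>
> **For** each of $k$ rounds, freeze $u=\mathbf 1+F$ and follow $\pi_u$ for $n_0$ steps. Whenever a state $z$ becomes known:
>
> 1. Add $z$ to $K$. If $K=\mathcal S$, **output** $\widehat P$ and stop.
> 2. Set $b=SA-\widehat{\operatorname{div}}F(z)$.
> 3. Find $f\ge0$ on $K\times\mathcal A$ minimizing $\|f\|_1$ subject to $\widehat{\operatorname{div}}f=b\mathbf 1_{\{z\}}$ on $K$. If this is infeasible, take $f=0$.
> 4. Set $F\leftarrow F+f$.

**Lemma 3.1.** *While the estimates are accurate and $K\ne\mathcal S$, the weights $w=\mathbf 1+F$ satisfy $\|w\|_1\le W$, $\operatorname{div}w\ge1$ on $K$, and $w(s,a)=1$ for $s\notin K$.*

The learner acts with the frozen weights $u$ rather than the current weights $w$. To measure the difference, let $\chi_{sy}=e_s-e_y\in\mathbb R^{\mathcal S}$ and define
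$$M(w)=I+\sum_{s,a,y}w(s,a)P(y\,|\,s,a)\,\chi_{sy}\chi_{sy}^\top,$$
$$\Phi(w)=\sum_{s,a}\ln w(s,a),\qquad\Psi(w)=2(1+\ln W)\ln\det M(w).$$
Both potentials are nondecreasing in $w$. They are used only in the analysis.

**Lemma 3.2.** *Consider a communicating MDP and $K\subsetneq\mathcal S$. Let $\mathbf 1\le u\le w$, $\|w\|_1\le W$ and $\operatorname{div}w\ge1$ on $K$. From any state, the expected time for $\pi_u$ to leave $K$ is at most*
$$W\exp\big(\min\{\Phi(w)-\Phi(u),\ \Psi(w)-\Psi(u)\}\big).$$

So an outdated policy can be trapped for a long time only after both potentials have grown. They are bounded and never decrease, so this cannot happen in every round.

### 3.2 Finite sample complexity with stationary rounds

**Theorem 3.3.** *Consider an MDP of diameter at most $D$. Let $k\le S$, and set*
$$\Lambda=S\min\{A\ln W,\ 2(1+\ln W)^2\},\qquad n_0=40SA^2m\big(\lceil2We^{\Lambda/k}\rceil+1\big).$$
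*With probability at least $\frac9{10}$, CFE$(k,n_0)$ outputs accurate estimates for all states, and these yield a $\frac18$-optimal policy. Hence*
$$N_k^{\rm st}\le{\rm poly}(S,A,D)\,e^{\Lambda/k}.$$

Combining this with Theorem 2.1 gives the minimax rate.

**Corollary 3.4.** *For fixed $A$, $D\ge S^2$ and $k\le S/32$, we have $N_k^{\rm st}=D^{\Theta(S/k)}$.*

For arbitrary $A$ in the same range, the two bounds on $\log N_k^{\rm st}$ differ by a factor $O(\min\{A,\log(AD)\})$.

### 3.3 A behavior policy for SAVIC+

The exponential cost is paid once and need not multiply $1/\varepsilon^2$. Let $\mu$ maximize $\sum_{s,a}\ln\mu(s,a)$ over probability vectors with $\widehat{\operatorname{div}}\mu=0$.

**Proposition 3.5.** *If all states are known and the estimates are accurate, then the behavior policy $\pi_\mu$ satisfies, in the true MDP,*
$$1/d_{\min}\le25SAD,\qquad t_{\rm cov}\le25SAD\,(1+\ln(SA)).$$

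By (1), one further round running SAVIC+ with $\pi_\mu$ finds an $\varepsilon$-optimal policy from $\widetilde O(SAD\|Q^\star\|_{\rm sp}^2/\varepsilon^2)$ additional samples.

## 4 Exploration with Scheduled Rounds

In this section, we show that time-varying behavior removes $D$ from the base of the exponential.

### 4.1 Framework overview

Let $\mathcal V\subseteq\mathcal A^{\mathcal S}$ be the set of deterministic policies that, under $\widehat P$, leave $K$ in expected time at most $2D$ from every state. This set shrinks as $K$ grows.

> **Algorithm 2.** HALVE$(k,B)$
>
> **For** each of $k$ rounds, draw $B$ policies independently and uniformly from the current $\mathcal V$, and follow each in turn for $8D+1$ steps. Stop with failure if $\mathcal V$ is empty while $K\neq\mathcal S$.
>
> **Output** $\widehat P$ as soon as $K=\mathcal S$.

A round can stall only after almost all policies in its pool have been eliminated. A policy that heads for a still unknown state is never eliminated.

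### 4.2 Finite sample complexity with scheduled rounds

**Theorem 4.1.** *For $k\le S$,*
$$N_k^{\rm sc}\le{\rm poly}(S,A,D)\,A^{S/k},\qquad N_k^{\rm sc}\le N_1^{\rm st}\le{\rm poly}(S,A,D)\,A^{2D}.$$
*The first bound is attained by HALVE with $B=\lceil40SA^2m\,A^{S/k}\rceil$, and the second by the uniform policy.*

Under the conditions of Theorem 2.1, for every $A$, it follows that
$$\log N_k^{\rm sc}=\Theta\big(\min\{S/k,D\}\log A\big)+O(\log(SAD)).$$

## 5 Conclusion

We showed that the coverage parameters in single-trajectory guarantees cannot be replaced by a polynomial in $S$, $A$ and $D$ using $o(S)$ stationary behavior policies, and we determined the trade-off below that threshold. Two gaps remain for stationary rounds. The exponent is tight only up to a logarithmic factor when $A$ is unbounded, and the upper bound has $SAD$ in its base where the lower bound has $AD/\ell$. Our exploration methods are model-based and use a bound on the diameter, and HALVE is not computationally efficient. Removing these restrictions is a direction for future work.

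## A Omitted proofs in Section 2

### A.1 Completing a lock within one round

**Lemma A.1.** *Start at $(j,1)$, with $c_j$ uniform and independent of the behavior. The probability of completing the lock within $N$ steps is at most*

1. *$\frac12+N\big(1+\frac{A}{3p}\big)^{-\ell/2}$ for a stationary policy;*
2. *$NA^{-\ell}$ for a schedule, if $p=1$.*

*Proof.* (1) Let $x_i=\pi(c_{j,i}\,|\,(j,i))$. An attempt begins on entry and after each wrong action. Given the code, each attempt completes the lock with probability
$$\prod_{i=1}^\ell\frac{px_i}{px_i+1-x_i}.$$
Put $A'=\lfloor A/2\rfloor\ge A/3$. At any state, each of the $A-A'$ least likely actions has probability at most $1/(A'+1)$. Hence, independently over $i$, the $i$-th factor is at most $p/(p+A')$ with probability at least $\frac12$. With probability at least $\frac12$, this holds for at least $\ell/2$ indices. A union bound over at most $N$ attempts gives the claim.

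(2) Draw in advance the action that the schedule takes at each time and state. These draws are independent of $c_j$. Completion requires a time $t$ such that the action drawn for time $t+i-1$ and state $(j,i)$ equals $c_{j,i}$ for every $i$. For each $t$, this has probability $A^{-\ell}$. ∎

### A.2 Proof of Theorem 2.1

Let $n$ be the power of two in $[8k,16k)$. Take $p=6\ell/D$ for stationary rounds and $p=1$ for scheduled rounds.

**The instances belong to the class.** There are $n(\ell+1)\le32k\ell\le S$ states, and $T\le D/3$. From any state, $o$ can be reached in expected time at most $2T$. From $o$, any state can be reached in expected time at most $T$. So the diameter is at most $D$.

**A good policy identifies $j^\star$.** Going to lock $j^\star$ and playing its code gives $J^\star\ge\frac12$. Let $\pi$ be stationary, and let $\xi$ be the probability that its descent from $o$ ends in lock $j^\star$.

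If $o$ is transient under $\pi$, then so is $g$, and $J^\pi(o)=0$. Otherwise, an excursion from $o$ spends at least $T$ expected steps outside $g$ and $\xi T$ expected steps at $g$. Thus $J^\pi(o)\le\xi/(1+\xi)$.

A $\frac18$-optimal policy therefore has $\xi\ge\frac35$. If $\hat\jmath$ denotes the most likely lock under the output policy, success implies $\hat\jmath=j^\star$.

**Few locks are completed.** Draw $j^\star$ and the codes independently and uniformly. Suppose $N$ is at most the claimed bound. Then the relevant probability in Lemma A.1 is at most $\frac34$.

Run the learner on the reference MDP with the same codes in which every lock leads to $o$. Let $X$ and $Y$ be the numbers of distinct locks completed and entered. A lock can be left only by completing it, so $Y\le X+1$.

The first traversals of distinct locks occupy disjoint time intervals. At most $k-1$ of them use more than one round. Condition on the history at the first entry to lock $j$, including the behavior in force for its first action there. The code $c_j$ has not yet affected anything, so it is still uniform. By Lemma A.1, the conditional probability of completing the lock in that same round is at most $\frac34$. Summing over $j$,
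$$\mathbb EX\le k-1+\tfrac34\mathbb EY\le k-1+\tfrac34(\mathbb EX+1).$$
Hence $\mathbb EX+1\le4k$.

**Conclusion.** Couple the real and reference runs so that they agree until lock $j^\star$ is completed. Success in the real run implies that $j^\star$ is either one of the $X$ locks completed in the reference run or the guess of that run. The reference run is independent of $j^\star$. So the success probability, averaged over instances, is at most $(\mathbb EX+1)/n\le\frac12$. ∎

## B Omitted proofs in Section 3

### B.1 Auxiliary lemmas

**Lemma B.1.** *Suppose two transition matrices have rows within $1/W$ in $\ell_1$ norm on a set $K$. If the first leaves $K$ in expected time at most $T\le W$ from every state, then the second does so in expected time at most $2T$.*

*Proof.* Let $h\in[0,T]$ be the expected exit time under the first matrix, and let $P'$ be the second matrix. On $K$ we have $h\ge1+P'h-T/(2W)\ge\frac12+P'h$. Optional stopping gives the claim. ∎

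**Lemma B.2.** *If all states are known and the estimates are accurate, then $\widehat P$ has diameter at most $2D$ and yields a $\frac18$-optimal policy.*

*Proof.* The diameter bound follows by applying Lemma B.1 to each $\sigma_y$. By Fact 1, the optimality equation of $\widehat P$ has a solution $(\widehat J,\widehat h)$ with $\|\widehat h\|_{\rm sp}\le2D$. Let $\widehat\pi$ be greedy for it.

Since $|(P-\widehat P)\widehat h|\le D/W$ entrywise, summing the equation along trajectories gives $J^{\widehat\pi}\ge\widehat J-D/W$ and $J^\star\le\widehat J+D/W$. Finally, $2D/W\le\frac18$. ∎

Call a step *useful* if its state-action pair was previously taken fewer than $m$ times.

**Lemma B.3.** *Divide each of $k$ rounds into $B$ blocks. Let $\Xi$ be an adapted process that is nondecreasing and lies in $[0,\Lambda]$ while the estimates are accurate and $K\ne\mathcal S$. Call a block* active *if, at its start, the estimates are accurate, $K\ne\mathcal S$, and $\Xi$ has grown by at most $\Lambda/k$ in the current round.*

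*Suppose each active block contains a useful step with conditional probability at least $\rho$, and $B\ge20SAm/\rho$. Then, with probability at least $\frac9{10}$, all states become known with accurate estimates.*

*Proof.* Draw the successors of each pair in advance as an i.i.d. sequence. The empirical law of $m$ samples has $\ell_1$ error above $1/W$ with probability at most $2^Se^{-m/(2W^2)}$ [15]. So all estimates are accurate with probability at least $\frac{19}{20}$.

There are at most $SAm$ useful steps, so the expected number of active blocks is at most $SAm/\rho$. With probability at least $\frac{19}{20}$, fewer than $B$ blocks are active.

On both events, suppose $K\ne\mathcal S$ at the end. Every round contains an inactive block, so $\Xi$ grows by more than $\Lambda/k$ in every round. This contradicts $\Xi\in[0,\Lambda]$. ∎

### B.2 Proof of Lemma 3.1

We show by induction that $F$ is supported on $K\times\mathcal A$ and $\widehat{\operatorname{div}}F=SA$ on $K$.

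Before $z$ is added, $\widehat{\operatorname{div}}F$ sums to zero over $\mathcal S$ and is nonpositive off $K$. Therefore $0\le-\widehat{\operatorname{div}}F(z)\le SA(S-1)$, and $0<b\le S^2A$.

After $z$ is added, pick $y\notin K$. By Lemma B.1, $\sigma_y$ leaves $K$ under $\widehat P$ in expected time at most $2D$. Its expected state-action counts from $z$ until exit, multiplied by $b$, are feasible in step 3. So $\|f\|_1\le2S^2AD$, and the update restores the invariant.

It follows that $\|w\|_1\le SA+2S^3AD\le W$. For $s\in K$,
$$\operatorname{div}w(s)=\operatorname{div}\mathbf 1(s)+\operatorname{div}F(s)\ge(A-SA)+(SA-\|F\|_1/W)\ge1.\qquad∎$$

### B.3 Proof of Lemma 3.2

Assume $K\ne\emptyset$. Define the $K\times K$ matrix
$$L(w)_{sy}=w(s)\mathbf 1\{s=y\}-\sum_aw(s,a)P(y\,|\,s,a).$$
Equivalently, $L(w)={\rm diag}(w(s))(I-P_K^{\pi_w})$, where $P_K^\pi$ is the state transition matrix restricted to $K$. Positive weights give an irreducible chain, so $L(w)$ is invertible. The entry $L(w)^{-1}_{sy}$ is the expected number of visits to $y$ from $s$ before exit, divided by $w(y)$. Put
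$$\Gamma=\det L(w)/\det L(u).$$

**Step 1: the exit time is at most $W\Gamma$.** By linearity in each row,
$$\det L(w)=\sum_{\sigma\in\mathcal A^K}\det(I-P_K^\sigma)\prod_{s\in K}w(s,\sigma(s)).\tag{2}$$
Each entry of the adjugate of $L(w)$ expands in the same way, with entries of ${\rm adj}(I-P_K^\sigma)$ as coefficients.

All these coefficients are nonnegative. Indeed, for substochastic $Q$ and $0\le t<1$, we have $\det(I-tQ)>0$ and ${\rm adj}(I-tQ)=\det(I-tQ)\sum_it^iQ^i\ge0$, and we let $t\to1$. So the adjugate is entrywise nondecreasing in the weights, which gives $L(u)^{-1}\le\Gamma L(w)^{-1}$ entrywise.

The column sums of $L(w)$ are at least $\operatorname{div}w\ge1$. Hence $\mathbf 1^\top L(w)^{-1}\le\mathbf 1^\top$, and every entry of $L(w)^{-1}$ is at most $1$. The expected exit time of $\pi_u$ from $s$ is therefore
$$\sum_{y\in K}L(u)^{-1}_{sy}\,u(y)\le\Gamma W.$$

**Step 2: the bound by $\Phi$.** Draw $\sigma$ with probability proportional to its term in (2), and let $\lambda(s,a)=\mathbb P(\sigma(s)=a)$. Then
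$$\frac1\Gamma=\mathbb E\prod_{s\in K}\frac{u(s,\sigma(s))}{w(s,\sigma(s))}.$$
Jensen's inequality gives
$$\ln\Gamma\le\sum_{s\in K,\,a}\lambda(s,a)\ln\frac{w(s,a)}{u(s,a)}.\tag{3}$$
Since $\lambda\le1$, this is at most $\Phi(w)-\Phi(u)$.

**Step 3: the bound by $\Psi$.** Let $G=L(w)^{-1}$, extended by zero to $\mathcal S\times\mathcal S$. Differentiating (2),
$$\lambda(s,a)=w(s,a)\frac{\partial\ln\det L(w)}{\partial w(s,a)}=w(s,a)\sum_yP(y\,|\,s,a)(G_{ss}-G_{ys}).$$
The interpretation by visit counts gives $G_{yy}\ge G_{sy}$. Thus $G_{ss}-G_{ys}\le\chi_{sy}^\top G\chi_{sy}$.

For any vector $v$ supported on $K$, expanding the squares gives
$$2v^\top L(w)v=\sum_{s,a,y}w(s,a)P(y\,|\,s,a)(v_s-v_y)^2+\sum_{s\in K}\operatorname{div}w(s)\,v_s^2\ \ge\ v^\top M(w)v.$$
Take $v=G\chi$ with $\chi=\chi_{sy}$. Then $\gamma:=\chi^\top G\chi=v^\top\chi=v^\top L(w)v$. By Cauchy–Schwarz,
$$\gamma^2\le\big(\chi^\top M(w)^{-1}\chi\big)\big(v^\top M(w)v\big)\le2\gamma\,\chi^\top M(w)^{-1}\chi .$$
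Consequently,
$$\lambda(s,a)\le2w(s,a)\sum_yP(y\,|\,s,a)\,\chi_{sy}^\top M(w)^{-1}\chi_{sy}.$$

For $1\le x\le W$ we have $\ln x\le(1+\ln W)(1-1/x)$. Substituting both bounds into (3),
$$\ln\Gamma\le2(1+\ln W)\operatorname{tr}\big(M(w)^{-1}(M(w)-M(u))\big)\le\Psi(w)-\Psi(u).$$
The last step applies $1-x\le-\ln x$ to the eigenvalues of $M(w)^{-1}M(u)$, which are positive. ∎

### B.4 Proof of Theorem 3.3

By Lemma 3.1, $0\le\Phi\le SA\ln W$. Also $M(w)\succeq I$ and $\operatorname{tr}M(w)\le S+2W$. Hence
$$0\le\ln\det M(w)\le S\ln(1+2W/S)\le S(1+\ln W),$$
and $0\le\Psi\le2S(1+\ln W)^2$. Let $\Xi$ be the potential with the smaller upper bound, which is $\Lambda$.

Divide each round into $B=40SA^2m$ blocks of length $\lceil2We^{\Lambda/k}\rceil+1$. Consider an active block. By Lemma 3.2 and Markov's inequality, with probability at least $\frac12$ the chain reaches an unknown state with a step to spare. There $u=1$, so the action is uniform, and it is useful with probability at least $1/A$.

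Lemma B.3 applies with $\rho=1/(2A)$, and Lemma B.2 gives the policy. The total length is at most $kn_0$. ∎

### B.5 Proof of Proposition 3.5

We use the following standard fact, which does not require reversibility.

**Fact 2** ([16]). *Consider an irreducible chain on $n$ states with stationary law $d$, and let $\tau_y^+$ be the return time to $y$. Then $\mathbb E_y\tau_y^+=1/d(y)$, and for $x\ne y$,*
$$d(y)\,\mathbb P_y(\tau_x<\tau_y^+)=1/(\mathbb E_x\tau_y+\mathbb E_y\tau_x).$$
*The expected time to visit all states is at most $(1+\ln n)\max_{x,y}\mathbb E_x\tau_y$.*

We first work under $\widehat P$, whose diameter is at most $2D$. The maximizer $\mu$ is positive and is the stationary law of $\pi_\mu$. First-order optimality gives
$$\sum_{s,a}\frac{\nu(s,a)}{\mu(s,a)}\le SA\|\nu\|_1\qquad\text{whenever }\nu\ge0\text{ and }\widehat{\operatorname{div}}\nu=0.\tag{4}$$
Let $\nu$ be the expected counts of taking $(s,a)$ and returning to $s$ as fast as possible. Then (4) gives $1/\mu(s,a)\le SA(2D+1)\le3SAD$.

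**Hitting states.** Fix $x\ne y$, and let $\phi(s)=\mathbb P_s^{\pi_\mu}(\tau_y<\tau_x)$. By stationarity, harmonicity of $\phi$ off $\{x,y\}$, and Fact 2,
$$\mathcal E:=\sum_{s,a,s'}\mu(s,a)\widehat P(s'\,|\,s,a)(\phi(s)-\phi(s'))^2=\frac2{\mathbb E_x\tau_y+\mathbb E_y\tau_x}.$$
Now let $\nu$ be the expected counts of a fastest trip from $x$ to $y$ and back, so $\|\nu\|_1\le4D$. Let $\theta(s,a,s')$ be the probability that the transition $(s,a,s')$ remains after erasing loops from the first leg. Then
$$\theta(s,a,s')\le\nu(s,a)\widehat P(s'\,|\,s,a),\qquad\sum_{s'}\theta(s,a,s')\le1,$$
and $\sum_{s,a,s'}\theta(s,a,s')(\phi(s')-\phi(s))=1$ by telescoping. By Cauchy–Schwarz and (4),
$$1\le\mathcal E\sum_{s,a,s'}\frac{\theta(s,a,s')^2}{\mu(s,a)\widehat P(s'\,|\,s,a)}\le\mathcal E\sum_{s,a}\frac{\nu(s,a)}{\mu(s,a)}\le4SAD\,\mathcal E .$$
Thus $\mathbb E_x\tau_y\le8SAD$.

**Hitting pairs.** From $y$, Wald's identity over excursions shows that $(y,a)$ is taken within expected time $1/\mu(y,a)$. So any pair is hit from any other within expected time $1+8SAD+3SAD\le12SAD\le W$.

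Applying Lemma B.1 to the state-action chain bounds these hitting times by $24SAD$ under $P$. Both claims now follow from Fact 2. ∎

## C Omitted proofs in Section 4

### C.1 Proof of Theorem 4.1

Suppose the estimates are accurate and $K\ne\mathcal S$. By Lemma B.1, $\sigma_y\in\mathcal V$ for every $y\notin K$, and each member of $\mathcal V$ leaves $K$ under $P$ in expected time at most $4D$. Estimates never change once made, so $\mathcal V$ only shrinks. Hence $\Xi=\ln(A^S/|\mathcal V|)$ is nondecreasing and lies in $[0,S\ln A]$.

Consider an active block with $\Lambda=S\ln A$, and let $K$ and $\mathcal V$ refer to its start. Given the earlier blocks, its policy $\sigma$ is uniform on the pool from the start of the round. So $\sigma\in\mathcal V$ with probability at least $A^{-S/k}$. In that case the chain leaves $K$ within $8D$ steps with probability at least $\frac12$.

These events, and the exit state, depend on $\sigma$ only through its restriction to $K$. The pool places no constraint on $\sigma$ outside $K$, so the action at the exit state is conditionally uniform. Lemma B.3 applies with $\rho=A^{-S/k}/(2A)$, and Lemma B.2 proves the first bound.

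For the second bound, use one round of the uniform policy, with blocks of length $2D+1$ and $\Xi=\Lambda=0$. For $y\notin K$, the policy $\sigma_y$ leaves $K$ within $2D$ steps with probability at least $\frac12$. The uniform policy therefore does so with probability at least $A^{-2D}/2$. Lemma B.3 with $\rho=A^{-2D}/(2A)$ and Lemma B.2 complete the proof. ∎
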